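\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{{\cal T}}
\newcommand{\N}{{\cal N}}

\begin{document}

\title{On Turing degrees of sequences random with respect to a non-random parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence is stochastic if it is Martin-L\"of random for some computable
measure. We ask whether data drawn from a distribution $P_\theta$ can be
Turing equivalent to a stochastic sequence when the parameter $\theta$ is not.
For families with an effectively strictly consistent estimator, we prove that
all $P_\theta$-random sequences are equivalent to stochastic ones if and only
if $\theta$ is. For the Bernoulli family this answers a question of Porter.
The proof extends Demuth's theorem to reductions whose running time is bounded
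by a function computable from their output. The criterion fails if ``all'' is
replaced by ``almost all''. Nevertheless, the data that are equivalent to a
stochastic sequence, while their parameter is noncomputable and computes no
random sequence, have a priori measure zero.
\end{abstract}

\section{Introduction}

We study whether sampling can hide the non-randomness of a parameter.

V'yugin~\cite{Vyu} constructed a probabilistic machine that, with probability
close to $1$, outputs a Bernoulli sequence whose parameter $\theta$ is
noncomputable and computes no Martin-L\"of random sequence. No computable prior
accounts for such a parameter, even after a reversible algorithmic recoding.
A statistician, however, observes the data, and besides $\theta$ the data
contain infinitely many fair random bits. Can this noise make the data Turing
equivalent to a random sequence, although the parameter is not? This is a
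cancellation problem: if $\theta\oplus\beta$ has random degree for random
$\beta$, must $\theta$ be computable or have random degree?

The closest earlier work is Porter's~\cite{Por}. He proved that, when no
recoding is allowed, a Bernoulli sequence is stochastic exactly when its
parameter is (one direction goes back to Vovk and V'yugin~\cite{VoV}).
He also proved that every $\theta$ has a Bernoulli sequence of random degree,
and that a certain $K$-trivial $\theta$ has a Bernoulli sequence of non-random
degree. He asked which parameters have the latter
property~\cite[Question~4.13]{Por}.

Theorem~\ref{th-all} shows that cancellation holds if the hypothesis is made
for every $P_\theta$-random sequence. Thus the parameters in $(0,1)$ with
Porter's property are exactly the noncomputable ones of non-random degree.
The main step is Proposition~\ref{pr-time}. Demuth~\cite{Dem} (see
also~\cite{BiP}) proved that a noncomputable sequence obtained from a random
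one within a computable time bound has random degree. We show that the time
bound need only be computable from the output.

Theorem~\ref{th-ex}, proved in Appendix~\ref{app}, shows that cancellation fails
if the hypothesis is made for almost every sequence. There is a coin with a
noncomputable bias of non-random degree whose sequence of tosses is almost
surely Turing equivalent to a fair random sequence.

Theorem~\ref{th-null} shows that this effect has no empirical meaning, in the
sense of~\cite{Vyu}, for V'yugin's parameters: no probabilistic machine produces
it with positive probability. So his conclusion about the parameter also holds
for the observed data, although these data do compute random sequences.

\section{Preliminaries}

Let $\Omega$ be the set of infinite binary sequences and $L$ the uniform measure
on it. We write $\omega^n$ for the first $n$ bits of $\omega$, $l(x)$ for the
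length of a finite sequence $x$, $\Lambda$ for the empty sequence, and
$\Gamma_x$ for the set of infinite extensions of $x$. A {\it simple} set is a
finite union of sets $\Gamma_x$. A pair $(\theta,\beta)$ is identified with the
join $\theta\oplus\beta$, and a real number in $[0,1]$ with its binary expansion.
For a set $A$ of pairs, $A_\theta=\{\beta:(\theta,\beta)\in A\}$.

A computable operation $F$ reads a sequence $\alpha$ and prints a finite or
infinite sequence $F(\alpha)$. Its output $F_s(\alpha)$ after $s$ steps depends
only on $\alpha^s$. We say that $F$ {\it sends $\alpha$ into} a simple set $W$ if
$\Gamma_{F_s(\alpha)}\subseteq W$ for some $s$. For infinite $F(\alpha)$ this
means $F(\alpha)\in W$. The sequences sent into $W$ form an effectively open set,
and no sequence is sent into two disjoint sets.

Randomness always means Martin-L\"of randomness, with respect to $L$ unless
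another measure is named. A sequence is {\it stochastic} if it is random with
respect to a computable probability measure. Put
\begin{align*}
\T&=\{\omega:\omega\mbox{ is Turing equivalent to a stochastic sequence}\},\\
\N&=\{\omega:\omega\mbox{ is noncomputable and computes no random sequence}\}.
\end{align*}

We use Solovay's criterion: a random sequence lies in only finitely many members
of a uniformly effectively open sequence of sets with summable measures.
We also need the following known results; see~\cite{DoH} for background.
\begin{itemize}
\item[(F1)] (Levin~\cite{ZvL}, Kautz~\cite{Kau}.) A stochastic sequence is
computable or Turing equivalent to a random sequence. For each computable
atomless probability measure $P$, some computable operation maps $L$ to $P$ and
preserves the Turing degree of almost every input. Both statements relativize.
\item[(F2)] (van Lambalgen.) If $\alpha$ is random and $\beta$ is random relative
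to $\alpha$, then $\alpha\oplus\beta$ is random.
\item[(F3)] (Ku\v cera, G\'acs.) Each $\theta\ge_T0'$ is Turing equivalent to a
random sequence.
\item[(F4)] (Jockusch and Soare~\cite{JoS}, relativized.) A nonempty set that is
effectively closed relative to $\theta$ has a member $\omega$ such that every
total $\theta\oplus\omega$-computable function is majorized by a
$\theta$-computable one. If $\theta\not\ge_T0'$, it also has a member that does
not compute $0'$.
\item[(F5)] (Franklin and Ng~\cite{FrN}.) Let $N,U_1,U_2,\dots$ be uniformly
effectively open, with $L(U_j\setminus N)\le2^{-j}$. Then every random sequence
in $\bigcap_jU_j\setminus N$ computes $0'$.
\end{itemize}
By (F1), $\T$ consists of the computable sequences and the sequences of random
degree. In particular, $\T\cap\N=\emptyset$.

Let $M$ be Levin's a priori semimeasure and $\bar M$ the largest measure below it.
A Borel set has positive $\bar M$-measure if and only if some computable operation,
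applied to an $L$-distributed input, produces a member of it with positive
probability. We have $\bar M\{\omega\}=0$ for noncomputable $\omega$. If a Borel
set $H$ consists of random sequences and $\bar M(H)>0$, then $L(H)>0$
(see~\cite[Lemma~1]{Vyu}). V'yugin's theorem, as stated
in~\cite[Theorem~1.1]{HoP}, says that a member of $\N$ can be produced with
probability arbitrarily close to $1$.

Throughout, $P_\theta$, $0\le\theta\le1$, is a family of probability measures on
$\Omega$, uniformly computable from $\theta$, with an {\it effectively strictly
consistent estimator}. That is, there are computable functions $\hat\theta(x)$ and
$n(\epsilon,\delta)$ such that
$$
P_\theta\Bigl\{\omega:\sup_{n\ge n(\epsilon,\delta)}
|\hat\theta(\omega^n)-\theta|>\epsilon\Bigr\}\le\delta
$$
for all $\theta$ and all positive rational $\epsilon,\delta$. The Bernoulli
measures $B_\theta$ form such a family. Let $I_\theta$ be the set of sequences
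that are $P_\theta$-random relative to $\theta$.

\section{Stochastic degrees and a parametric family}

We first separate the data into the parameter and the noise. For the Bernoulli
family this was done by Kjos-Hanssen~\cite{Kjo} and
Porter~\cite[Theorem~4.2]{Por}.

\begin{lemma}\label{lem-split}
Each $\omega\in I_\theta$ is Turing equivalent either to $\theta$ or to
$\theta\oplus\beta$ for some $\beta$ random relative to $\theta$.
If $P_\theta$ is atomless, then
$P_\theta(\T)=L\{\beta:\theta\oplus\beta\in\T\}$.
\end{lemma}
{\it Proof}. Put $n_k=n(2^{-k},2^{-k})$. The sets
$\{\omega:|\hat\theta(\omega^{n_k})-\theta|>2^{-k}\}$ are uniformly effectively
open relative to $\theta$, and their $P_\theta$-measures are summable. A sequence
$\omega\in I_\theta$ lies in finitely many of them, so it computes $\theta$.
Both assertions now follow from (F1) relative to $\theta$. $\triangle$

\medskip
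The next proposition says that a computation from a random source stays in $\T$
if its result tells how long it took. The usual proof of Demuth's theorem makes
the operation total and uses its computable output distribution. This is not
available here, because the bound for the first $n$ output bits may depend on
much later output bits.

\begin{proposition}\label{pr-time}
Let $\alpha$ be random, let $F$ be a computable operation, and let
$\theta=F(\alpha)$ be infinite. Suppose that some function $t$ computable from
$\theta$ satisfies $\theta^n\subseteq F_{t(n)}(\alpha)$ for all $n$.
Then $\theta\in\T$.
\end{proposition}
{\it Proof}. By (F3) we may assume $\theta\not\ge_T0'$. Fix an effectively closed
set of random sequences containing $\alpha$. Its members $\gamma$ with
$\theta^n\subseteq F_{t(n)}(\gamma)$ for all $n$ form a nonempty set that is
effectively closed relative to $\theta$. So by (F4) we may assume
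$\alpha\not\ge_T0'$.

Fix an oracle machine $T$ with $T^\theta=t$. Call $\gamma$ {\it punctual} if
$\eta=F(\gamma)$ is infinite, $T^\eta$ is total, and
$\eta^n\subseteq F_{T^\eta(n)}(\gamma)$ for all $n$. Thus $\alpha$ is punctual.

A {\it chain of height $j$} is a list $c=(v_0,\dots,v_j)$ of finite sequences,
each properly extending the previous one, such that $v_0=\Lambda$ and, for $i<j$,
the computation $t_i=T^{v_{i+1}}(l(v_i))$ halts without reading beyond $v_{i+1}$.
Define the simple sets
$$
O(c)=\Gamma_{v_j},\qquad
U(c)=\{\gamma:v_i\subseteq F_{t_i}(\gamma)\mbox{ for all }i<j\}.
$$
The definitions give three properties.
\begin{itemize}
\item[(a)] If $\gamma$ is punctual and $F(\gamma)\in O(c)$, then $\gamma\in U(c)$.
\item[(b)] If $c'$ extends $c$ by one term, then $U(c')\subseteq U(c)$, and $F$
sends all of $U(c')$ into $O(c)$.
\item[(c)] There are chains $c$ of every height with $\theta\in O(c)$.
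\end{itemize}
Enumerate all chains, finitely many at each step, each after its initial parts.

A {\it cell of depth $k$} is a triple $(x,W,C)$, where $l(x)=k$, the set
$W\subseteq\Gamma_x$ is simple, and $C$ is a nonempty simple set containing every
punctual $\gamma$ with $F(\gamma)\in W$.

\begin{lemma}\label{lem-cell}
Given a cell $(x,W,C)$ of depth $k$ and a rational $\epsilon>0$, one can
enumerate cells $(x_m,W_m,C_m)$ of depth $k+1$ such that the sets $W_m$ are
disjoint subsets of $W$, the sets $C_m$ are subsets of $C$, and
$$
\sum_mL(C_m)\le(1+\epsilon)L(C).
$$
Moreover, if $\theta\in W$, then $\theta\in W_m$ for some $m$.
\end{lemma}
{\it Proof}. Run the following procedure for $y=x0$ and $y=x1$ in parallel.
For $j>k$, consider the chains $c$ of height $j$, enumerated by step $s$, whose last
term extends $y$. Let $O_{j,s}$ be the union of their sets $O(c)$, and $U_{j,s}$
the union of their sets $C\cap U(c)$. Since $l(v_j)\ge j\ge l(y)$, property (b)
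shows that $U_{j+1,s}\subseteq U_{j,s}$ and that $F$ sends $U_{j+1,s}$ into $O_{j,s}$.

We maintain simple sets $O\subseteq\Gamma_y$ and $N\subseteq C$, initially empty,
such that $F$ sends $N$ into $O$. At step $s$, as long as some $j>k$ satisfies
\begin{equation}\label{tight}
L(U_{j,s}\setminus N)<(1+\epsilon)L(U_{j+1,s}\setminus N),
\end{equation}
take the least such $j$ and output
$$
\bigl(y,\ (W\cap O_{j,s})\setminus O,\ U_{j,s}\setminus N\bigr).
$$
Then add $O_{j,s}$ to $O$ and $U_{j+1,s}$ to $N$. The step ends, because each $j$
is used at most once and only finitely many $U_{j,s}$ are nonempty.

Each output is a cell. Indeed, let $\gamma$ be punctual, with $F(\gamma)$ in its
second component. Then $\gamma\in U_{j,s}$ by (a), and $\gamma\notin N$ because
$F(\gamma)\notin O$. The second components are disjoint by construction.
By (\ref{tight}), the measure of the third component is at most $1+\epsilon$ times
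the accompanying increase of $L(N)$. Let $N_\infty$ be the union of all values of
$N$. The sets $N_\infty$ for $y=x0$ and $y=x1$ are disjoint subsets of $C$, which
gives the required sum.

At the end of each step, (\ref{tight}) fails for every $j>k$. Hence the sets
$U_j=\bigcup_sU_{j,s}$ satisfy
$$
L(U_j\setminus N_\infty)\le(1+\epsilon)^{k+1-j}.
$$
Suppose $\theta\in W\cap\Gamma_y$. Then $\alpha\in C$, and $\alpha\in U_j$ for all
$j>k$ by (a) and (c). Applying (F5) to a computable subsequence of the $U_j$, we get
$\alpha\in N_\infty$. So $\theta$ enters $O$ at some moment, and it belongs to the
cell output at that moment. $\triangle$

\medskip
Start with $(\Lambda,\Omega,\Omega)$ and apply Lemma~\ref{lem-cell} repeatedly, with
$\epsilon=2^{-k}$ at depth $k$. This gives an enumerable tree of cells. Put
$d_k=\prod_{0\le i<k}(1+2^{-i})<5$. To each node $(x,W,C)$ of depth $k$ assign a closed
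interval of length $L(C)/d_k$ with rational ends. The root gets $[0,1]$. The
children of a node get consecutive subintervals of its interval in the order of
enumeration; they fit by Lemma~\ref{lem-cell}.

The nodes with $\theta\in W$ form an infinite branch computable from $\theta$.
Let $J_0\supseteq J_1\supseteq\dots$ be their intervals. A real number interior to all
$J_k$ computes the branch, and hence $\theta$, since the $k$th node is labelled
by $\theta^k$. If the lengths of the $J_k$ do not tend to $0$, there is such a
rational number, and $\theta$ is computable.

Otherwise the intervals have a single common point $z\le_T\theta$. Suppose that $z$
belongs to uniformly effectively open sets $G_n\subseteq\mathbb R$ of measure at
most $2^{-n}$. Let $H_n$ be the union of the sets $C$ over the nodes whose intervals
lie in $G_n$. The sets $H_n$ are uniformly effectively open and contain $\alpha$.
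The union may be restricted to those of these nodes that have no ancestor among
them. Their intervals have disjoint interiors, so $L(H_n)\le5\cdot2^{-n}$. This
contradicts the randomness of $\alpha$. Therefore $z$ is random. In particular it
is irrational, so it is interior to all $J_k$, and $z\equiv_T\theta$.
The proposition is proved. $\triangle$

\medskip
It follows that the noise cannot make up for the parameter on all random
outcomes at once.

\begin{theorem}\label{th-all}
For each $\theta$, $I_\theta\subseteq\T$ if and only if $\theta\in\T$.
\end{theorem}
{\it Proof}. Let $\theta\in\T$ and let $\beta$ be random relative to $\theta$.
If $\theta$ is computable, then $\theta\oplus\beta\equiv_T\beta$. Otherwise
$\theta$ has random degree, and so does $\theta\oplus\beta$ by (F2).
Lemma~\ref{lem-split} gives $I_\theta\subseteq\T$.

Conversely, let $I_\theta\subseteq\T$. The set $I_\theta$ has a nonempty subset that
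is effectively closed relative to $\theta$. Choose $\omega$ in it by the first part
of (F4). By Lemma~\ref{lem-split}, $\theta\le_T\omega$, so we are done if $\omega$
is computable. Otherwise $\omega\equiv_T\alpha$ for a random $\alpha$, and
$\theta=F(\alpha)$ for some $F$. The time that $F$ needs to print $\theta^n$ is a
function of $n$ computable from $\omega$. It is therefore majorized by a function
computable from $\theta$, and Proposition~\ref{pr-time} applies. $\triangle$

\medskip
For $0<\theta<1$ no $B_\theta$-random sequence is computable. Hence some
$B_\theta$-random sequence has non-random degree exactly when $\theta$ is
noncomputable and has non-random degree. This is the answer to Porter's question.

\section{Stochastic degrees and non-random parameters}

The sequence $\omega$ in the last proof was supplied by a basis theorem and need
not be typical. In fact, the outcomes that reveal $\theta\notin\T$ can form a null set.

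\begin{theorem}\label{th-ex}
There exists $\theta\notin\T$ such that $\theta\oplus\beta$ is Turing equivalent to
a random sequence for $L$-almost every $\beta$. In particular, $B_\theta(\T)=1$.
\end{theorem}
The construction is given in Appendix~\ref{app}.

We now show that no probabilistic machine achieves this with parameters in $\N$.
The set in the next theorem is Borel, since the proof of Lemma~\ref{lem-split}
recovers $\theta$ from $\omega\in I_\theta$ as a limit.

\begin{theorem}\label{th-null}
We have
$$
\bar M\Bigl(\T\cap\bigcup_{\theta\in\N}I_\theta\Bigr)=0.
$$
In particular, for each $\epsilon>0$, V'yugin's machine that generates a parameter
in $\N$ with probability at least $1-\epsilon$ and tosses the corresponding coin
outputs, with probability at least $1-\epsilon$, a Bernoulli sequence that is not
Turing equivalent to any stochastic sequence.
\end{theorem}
{\it Proof}. Assume that this measure is positive. We shall extract a random
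sequence from some $\theta\in\N$. Lemmas~\ref{lem-normal}--\ref{lem-pack} are proved
under this assumption.

\begin{lemma}\label{lem-normal}
There are computable operations $F,G$, a probability measure $\nu$ with
$\nu(\N)=1$, a Borel set $A$ of pairs, and an integer $c\ge1$ with the following
properties. For $(\theta,\beta)\in A$, the sequence $G(\theta,\beta)$ is infinite and
$F(G(\theta,\beta))=(\theta,\beta)$. For $\nu$-almost all $\theta$,
$L(A_\theta)>0.9$. For every Borel $E\subseteq A$,
\begin{equation}\label{dom}
(\nu\times L)(E)\le c\,L(G(E)).
\end{equation}
\end{lemma}
{\it Proof}. By Lemma~\ref{lem-split}, a sequence in $\T\cap I_\theta$ with
$\theta\in\N$ is equivalent both to a random sequence and to a pair $(\theta,\beta)$
with $\beta$ random relative to $\theta$. For operations $F,G$, let $H$ be the set of
random $\alpha$ such that $F(\alpha)$ is a pair of this kind and $G(F(\alpha))=\alpha$.
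There are countably many operations, so $\bar M(H)>0$ for some $F,G$. Hence $L(H)>0$.
By the Lebesgue density theorem we may assume $L(H)>1/2$: let $F$ attach a suitable
fixed prefix to its input, and let $G$ delete it from its output.

Let $\rho$ be the image under $F$ of the restriction of $L$ to $H$, and let $\nu_0$
be its first marginal. We claim that $\rho$ is not singular to $\nu_0\times L$.
Otherwise, after deleting a $\nu_0$-null set of parameters, we obtain a Borel set
that carries $\rho$ and has only $L$-null sections. Take a compact subset $K$ of it
with $\rho(K)>1/2$, and simple sets decreasing to $K$. The measures of their
sections are continuous functions of $\theta$ decreasing to $0$, so they converge
uniformly by Dini's theorem.

Thus for each $k$ there is a simple set $E_k$, with all sections of measure at most
$2^{-k}$, into which $F$ sends a set of measure greater than $1/2$. Such an $E_k$ can
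be found by search. The inputs sent into infinitely many $E_k$ have measure at least
$1/2$, so one of them lies in $H$. For its image $(\theta,\beta)$, the sequence
$\beta$ violates Solovay's criterion relative to $\theta$. This proves the claim.

Hence the density of the absolutely continuous part of $\rho$ is bounded away from
$0$ on a Borel set $A\subseteq F(H)$ of positive $\nu_0\times L$ measure. For
$E\subseteq A$ we have $\rho(E)=L(G(E))$, which gives (\ref{dom}) for $\nu_0$.
By the density theorem there is a finite sequence $b$ such that
$L(A_\theta\cap\Gamma_b)>0.9L(\Gamma_b)$ on a set of $\theta$ of positive
$\nu_0$-measure. Let $\nu$ be $\nu_0$ conditioned on this set. Replace
$G(\theta,\beta)$ by $G(\theta,b\beta)$, let $F$ delete the first $l(b)$ bits of its
second component, and replace $A$ by $\{(\theta,\beta):(\theta,b\beta)\in A\}$.
This changes only the constant in (\ref{dom}). $\triangle$

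\medskip
The measure $\nu$ need not be computable. We therefore split sets of parameters
into halves by a condition that can be verified on the inputs of $F$.

Let $0<\epsilon\le0.1$ be rational. An {\it $\epsilon$-block} consists of disjoint
simple sets $W^+,W^-$, a simple set $D$, and simple sets $V^+,V^-\subseteq U$.
With $W=W^+\cup W^-$ and $V=V^+\cup V^-$, we require:
\begin{itemize}
\item[(i)] $L(D)>0.9$;
\item[(ii)] $F$ sends $V^+$ into $W^+\times D$ and $V^-$ into $W^-\times D$;
\item[(iii)] for each $\theta\in W$, the set of $\beta\in D$ such that $G$ does not
send $(\theta,\beta)$ into $U$ has measure less than $\epsilon$;
\item[(iv)] $L(U\setminus V)<\epsilon L(V)$.
\end{itemize}
We call $W$ the {\it base} of the block and $L(V)$ its {\it weight}. Let ${\cal C}$ be a
finite partition of $\Omega$ into simple sets. The block is {\it balanced on ${\cal C}$}
if $L(V^+\cap C)=L(V^-\cap C)$ for all $C\in{\cal C}$. By compactness, the
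$\epsilon$-blocks balanced on ${\cal C}$ can be enumerated, uniformly in $\epsilon$
and ${\cal C}$.

By (ii), blocks with disjoint bases have disjoint sets $V$. For $\nu$-almost every
$\theta\in W$, the set of $\beta\in A_\theta\cap D$ with $G(\theta,\beta)\in U$ has
measure greater than $0.7$. So (\ref{dom}) and (iv) give
$0.7\nu(W)\le cL(U)\le1.1cL(V)$, and
\begin{equation}\label{weight}
\nu(W)\le2cL(V).
\end{equation}

\begin{lemma}\label{lem-block}
Let $\epsilon$ and ${\cal C}$ be given, and let $R$ be a Borel set with $\nu(R)>0$.
There are a nonempty compact $K\subseteq R$ and $w>0$ such that, for every open
$O\supseteq K$, some $\epsilon$-block balanced on ${\cal C}$ has weight at least $w$
and satisfies $K\subseteq W\subseteq O$.
\end{lemma}
{\it Proof}. For $\nu$-almost every $\theta$ there is a simple $D$ with $L(D)>0.9$ and
$L(D\setminus A_\theta)<\epsilon/4$. One $D$ serves a set $R'\subseteq R\cap\N$ of
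positive measure. Choose a compact $Z\subseteq A\cap(R'\times D)$ with
$$
(\nu\times L)((R'\times D)\setminus Z)<\epsilon\nu(R')/2.
$$
The set $K=\{\theta:L(D\setminus Z_\theta)\le\epsilon/2\}$ lies in $R'$ and has positive
$\nu$-measure. It is compact, since $L(Z_\theta)$ is upper semicontinuous in $\theta$.
Replace $Z$ by $Z\cap(K\times\Omega)$. The set $Y=G(Z)$ is compact, and
$a=L(Y)>0$ by (\ref{dom}). Put $w=a/2$ and $\delta=\epsilon a/4$.

For $C\in{\cal C}$, let $\mu_C$ be the image of the restriction of $L$ to $Y\cap C$
under the first component of $F$. It is concentrated on noncomputable sequences, and
so has no atoms. Give independent fair signs to the intervals $\Gamma_x$, $l(x)=n$,
and let $X^+,X^-$ be the unions of the intervals of each sign. The expectation of
$|\mu_C(X^+)-\mu_C(X^-)|$ is at most $(\sum_x\mu_C(\Gamma_x)^2)^{1/2}$, which tends to
$0$ as $n\to\infty$. So we can fix a partition of $\Omega$ into simple sets $X^\pm$ with
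$$
\sum_{C\in{\cal C}}|\mu_C(X^+)-\mu_C(X^-)|<\delta.
$$

Choose a simple $U\supseteq Y$ with $L(U\setminus Y)<\delta$. The pairs that $G$ sends
into $U$ form an open set containing $Z$. Hence the inequality in (iii) holds in a
neighbourhood of $K$. Choose a simple $W\supseteq K$ inside this neighbourhood and
inside $O$, and put $W^\pm=W\cap X^\pm$.

The compact sets $\{\alpha\in Y:F(\alpha)\in W^\pm\times D\}$ partition $Y$. They have
simple neighbourhoods $V^\pm\subseteq U$ satisfying (ii). These are disjoint, and
$$
\sum_{C\in{\cal C}}|L(V^+\cap C)-L(V^-\cap C)|<2\delta.
$$
Remove from them simple sets of total measure less than $2\delta$ to obtain exact
balance. Now $L(U\setminus V)<3\delta$ and $L(V)>a-2\delta\ge w$. Since
$3\delta\le\epsilon(a-2\delta)$, condition (iv) holds. $\triangle$

\medskip
For a simple set $O$, let $Q(O)$ be the measure of the set of inputs that $F$ sends
into $O\times\Omega$. In a list of blocks, call a block {\it spoiled} if its base meets
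the base of a later block.

\begin{lemma}\label{lem-pack}
Given $\epsilon$, ${\cal C}$ and a simple set $O$, one can enumerate a list of
$\epsilon$-blocks balanced on ${\cal C}$ whose bases lie in $O$ and cover $\nu$-almost
all of $O$, and in which the spoiled blocks have total weight at most $2\epsilon Q(O)$.
\end{lemma}
{\it Proof}. Enumerate all $\epsilon$-blocks balanced on ${\cal C}$ with bases in $O$.
Append a block to the list if the previously listed blocks whose bases meet its base
have total weight less than $\epsilon$ times its weight.

Let $\Sigma$ be the total weight listed at some moment. The blocks already spoiled weigh
at most $\epsilon\Sigma$. The others have disjoint bases, so they weigh at most $Q(O)$.
Thus $\Sigma\le2Q(O)$ at all times, and the bound on spoiled blocks follows.

Suppose that the uncovered part $R$ of $O$ has positive $\nu$-measure. Take $K$ and $w$
from Lemma~\ref{lem-block}. Choose finitely many listed blocks such that all other
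blocks ever listed weigh less than $\epsilon w$ in total. Deleting the bases of the
chosen blocks from $O$ leaves a neighbourhood of $K$. The block that
Lemma~\ref{lem-block} provides for this neighbourhood is appended when it is examined.
Its base contains $K$, a contradiction. $\triangle$

\medskip
Put $\epsilon_k=2^{-k}/(60c)$ for $k\ge1$, and build an enumerable tree of blocks.
The blocks of depth $1$ come from Lemma~\ref{lem-pack} with $\epsilon_1$, the trivial
partition and $O=\Omega$. A block of depth $k$ has two lists of children, for $O=W^+$
and for $O=W^-$. Both use $\epsilon_{k+1}$ and the partition generated by the sets
$V^\pm$ of this block and of its ancestors.

Call a block {\it sound} if neither it nor any ancestor is spoiled in its list.
Sound blocks of equal depth have disjoint bases. Let $\Theta$ be the set of $\theta$
that lie in the base of a sound block of every depth, and in the base of no spoiled block
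whose ancestors are sound. At each depth, the sets $O$ used for the children of sound
blocks are disjoint, so their numbers $Q(O)$ sum to at most $1$. By
Lemma~\ref{lem-pack} and (\ref{weight}),
$$
\nu(\Theta)\ge1-4c\sum_k\epsilon_k.
$$
Each $\theta\in\Theta$ computes its sequence of sound blocks, since in each list that
it reaches exactly one base contains it. Denote the sets of its $k$th block by
$W_k^\pm,D_k,V_k^\pm,U_k$. Put $\zeta_k=\pm1$ according as $\theta\in W_k^\pm$.
Then $\zeta=\zeta_1\zeta_2\dots$ is computable from $\theta$. We prove that, read as a
binary sequence, it is random with positive probability.

Call a pair $(\theta,\beta)\in A$ {\it faithful} if $\theta\in\Theta$ and
$G(\theta,\beta)\in V_k$ whenever $\beta\in D_k$. Consider the pairs that violate the last
condition for a given $k$. Those with $G(\theta,\beta)\notin U_k$ have $\nu\times L$ measure
at most $\epsilon_k$, by (iii). The rest have measure at most $c\epsilon_k$, by (iv) and
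(\ref{dom}). So the faithful pairs have measure greater than
$0.9-(5c+1)\sum_k\epsilon_k\ge0.8$. The same bound holds for $\nu'\times L$, where
$\nu'$ is $\nu$ conditioned on $\Theta$.

For a sound block put $m=(\nu'(W^+)-\nu'(W^-))/\nu'(W)$, with $m=0$ if $\nu'(W)=0$.
Let $m_k$ be this number for the $k$th block of $\theta$. That block determines the
earlier blocks and signs, and the conditional expectation $\mathrm E_k$ with respect to it,
under $\nu'$, satisfies $\mathrm E_k\zeta_k=m_k$. What follows is a martingale
argument of the kind used in absolute continuity criteria~\cite{Kak,KLS}.

Define $g_k(\alpha)=\pm m/2$ if $\alpha$ lies in the set $V^\pm$ of a sound block of
depth $k$, and $g_k(\alpha)=0$ otherwise. By (ii), the set $V$ of such a block can meet
the set $V$ of a sound block of smaller depth only if the latter is its ancestor. Hence
$g_1,\dots,g_{k-1}$ are constant on $V\cap C$ for each member $C$ of the partition on
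which the block is balanced. The integral of $g_k$ over $V\cap C$ is $0$. Therefore
$\prod_{k\le n}(1+g_k)$ is a nonnegative martingale under $L$, and it is bounded for
almost every $\alpha$.

For a faithful pair, (ii) shows that the value of this martingale at
$\alpha=G(\theta,\beta)$ is
$$
\Psi_n(\theta,\beta)=\prod_{k\le n,\ \beta\in D_k}(1+m_k\zeta_k/2).
$$
By (\ref{dom}), $\sup_n\Psi_n<\infty$ for almost every faithful pair. On the other hand,
$$
\mathrm E_k(1+m_k\zeta_k/2)^{-1}=\frac{1-m_k^2/2}{1-m_k^2/4}
\le1-m_k^2/4\le e^{-m_k^2/4}.
$$
So for each fixed $\beta$ the process
$\Psi_n^{-1}\exp(\frac14\sum_{k\le n,\,\beta\in D_k}m_k^2)$ is a nonnegative
supermartingale under $\nu'$, and it is almost surely bounded. Consequently
$$
S(\theta,\beta)=\sum_{k:\,\beta\in D_k}m_k^2<\infty
$$
for almost every faithful pair. By Fubini's theorem, for each $\theta$ in a set of
positive $\nu'$-measure there is an $r$ such that $E=\{\beta:S(\theta,\beta)\le r\}$ has
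measure greater than $1/2$. By (i), $L(E\cap D_k)>0.4$ for all $k$. Integration over $E$
gives $0.4\sum_km_k^2\le r$. Thus $\sum_km_k^2<\infty$ with positive $\nu'$-probability.

Finally, let $\Delta_n=\prod_{k\le n}(1+m_k\zeta_k)$; it is almost surely positive.
Since $\mathrm E_k(1+m_k\zeta_k)=1+m_k^2$, the process
$\Delta_n\exp(-\sum_{k\le n}m_k^2)$ is a nonnegative supermartingale. Hence for some $d$
the set $\Theta'=\{\theta\in\Theta:\sup_n\Delta_n\le d\}$ has positive measure.
The conditional probability of $\zeta_k=z_k$ is $(1+m_kz_k)/2$. By induction, for each
sequence $z$ of $n$ signs, the integral of $\Delta_n^{-1}$ over $\{\zeta^n=z\}$ is at most
$2^{-n}$. Therefore
$$
\nu'\{\theta\in\Theta':\zeta^n=z\}\le d\,2^{-n}.
$$
The distribution of $\zeta$ on $\Theta'$ is thus at most $dL$, so $\zeta$ is random for
almost every $\theta\in\Theta'$. But $\zeta\le_T\theta$ and $\nu'(\N)=1$. This
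contradiction proves the theorem. $\triangle$

\medskip
A machine that generates $\theta$ can also sample from $B_\theta$. So, by
Theorem~\ref{th-null}, $\bar M$-almost every parameter with the properties in
Theorem~\ref{th-ex} computes a random sequence. We do not know whether these parameters
form a set of $\bar M$-measure zero.

\appendix

\section{Proof of Theorem~\ref{th-ex}}\label{app}

We construct a distribution of parameters in which a bit may equal $1$ only if its
position is {\it activated}. The decision about a position is postponed until a
candidate coding of the parameter has committed itself to the value $0$ there. If the
coding has kept much room for the value $1$, we do not activate the position, and that
room is wasted. If it has kept little room, we activate the position, and the parameters
with a $1$ there get codes in a set of small measure. In the pair $(\theta,\beta)$ these
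rare ones can be hidden among the more frequent ones of $\beta$.

Letting a small part of the probability wait for an event that may never occur is the
idea of V'yugin's delayed flows~\cite{Vyu}. The final choice of $\theta$ uses the forcing
method of~\cite{JoS}.

We say that operations $F,G$ {\it recover $n$ bits of $\eta$ at step $s\ge n$} if $G$,
given the finite input $F_s(\eta)$, prints $\eta^n$ within $s$ steps. This depends only on
$\eta^s$ and persists as $s$ grows. They {\it recover $\eta$} if for each $n$ they recover
$n$ bits of $\eta$ at some step. Every $\eta\in\T$ is recovered by some $F,G$ such that
$F(\eta)$ is either random or empty.

A {\it task} is a triple $(C,F,G)$, where $F,G$ are computable operations and $C$ is an
effectively closed set. We write $C=\bigcap_sC_s$, where the simple sets $C_s$ decrease
computably and membership in $C_s$ depends only on the first $s$ bits. Fix an effective
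list of tasks in which each task occurs infinitely often.

At any moment each entry of the list is idle, running an {\it attempt}, or finished.
Initially all are idle. A running attempt has one {\it open} position and a simple set $U$.
The attempts of all tasks are numbered $k=1,2,\dots$ in the order in which they start.
Attempt $k$ enumerates an open set $H_k$ and uses the numbers
$$
\delta_k=2^{-k},\qquad p_k=8^{-k},\qquad m_k=(k+1)8^k,\qquad\tau_k=2^{-k}/m_k.
$$

{\bf Construction.} At step $s\ge1$, let $E_s$ be the finite set of sequences whose ones
all stand at previously activated positions. A running attempt for $(C,F,G)$ with open
position $n$ is {\it ready} if $n\le s$ and $F,G$ recover $n$ bits of every
$\eta\in C_s\cap E_s$ at step $s$.

The first task in the list that is idle or has a ready attempt now acts. Close all open
positions of later tasks without activating them, and make all later tasks idle.
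If the acting task has a ready attempt, let $k$ be its number and $n$ its open position,
and put
$$
U'=\bigcup\{\Gamma_{F_s(\eta)}:\eta\in C_s\cap E_s\}.
$$

{\it Case 1.} The task is idle. Start a new attempt with $U=\Omega$, and open
position $2s$ for it.

{\it Case 2.} The attempt is ready and $L(U\setminus U')>\tau_k$. Close $n$ without
activating it, replace $U$ by $U\cap U'$, and open position $2s$.

{\it Case 3.} The attempt is ready and $L(U\setminus U')\le\tau_k$. Close and activate $n$,
and add $U\setminus U'$ to $H_k$. If the attempt has now activated $m_k$ positions, call it
{\it complete} and make the task finished. Otherwise open position $2s$.

\medskip
Attempt $k$ passes through Case 2 at most $1/\tau_k$ times and through Case 3 at most $m_k$
times. By induction along the list, each task acts finitely often and has a last attempt.
No earlier task acts after this attempt has started. The sets $H_k$ are uniformly effectively
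open, and $L(H_k)\le m_k\tau_k=2^{-k}$.

Let $E$ be the compact set of sequences whose ones all stand at positions that are
eventually activated.

\begin{lemma}\label{lem-task}
Suppose that $F,G$ recover every member of $C\cap E$, and let $k$ be the last attempt of an
entry $(C,F,G)$ of the list. Then this attempt is complete. If $\eta\in C\cap E$ has a one at a
position activated by it, then $\Gamma_{F_r(\eta)}\subseteq H_k$ for all large $r$.
\end{lemma}
{\it Proof}. Suppose that the attempt keeps a position $n$ open forever. Consider the sequences
that lie outside $C_s$ or have $n$ bits recovered at step $s$. They form simple sets that
increase with $s$ and cover $E$. By compactness one of these sets covers $E$. Since
$E_s\subseteq E$, the attempt is ready at all large steps, and so it acts, a contradiction.
Hence the attempt is complete.

Let it act in Case 2 at step $s$. No position $\le s$ is activated at this step or later:
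the open positions $\le s$ of this task and of later tasks have been closed, and earlier tasks
no longer act. So for $\eta\in C\cap E$ the sequence $\eta^s00\dots$ lies in $C_s\cap E_s$, and
$\Gamma_{F_s(\eta)}\subseteq U'$. It follows that each value of $U$ in this attempt contains
$\Gamma_{F_r(\eta)}$ for all large $r$.

Now let $\eta_n=1$, where the attempt activates $n$ at step $s$. All members of $E_s$ have $0$
at position $n$. So the $n$th bit printed by $G$ is $0$ on every input from the set $U'$ of
this step. For large $r$ this bit is $1$ on every input from $\Gamma_{F_r(\eta)}$. Therefore
$\Gamma_{F_r(\eta)}\subseteq U\setminus U'\subseteq H_k$. $\triangle$

\begin{lemma}\label{lem-hide}
There is an effectively closed set $\Pi$ meeting $E$ such that each $\theta\in\Pi\cap E$ has
the following properties. Every complete attempt activates some position $n$ with $\theta_n=1$,
and $\theta\oplus\beta\in\T$ for $L$-almost every $\beta$.
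\end{lemma}
{\it Proof}. Define two product measures. Under $\nu$, the bit $\theta_n$ equals $1$ with
probability $p_k$ if attempt $k$ activates $n$, and with probability $0$ if $n$ is never
activated. Thus $\nu(E)=1$. Under $\mu$, the bit $\beta_n$ equals $1$ with probability
$\delta_k$ if attempt $k$ opens $n$, and with probability $1/2$ if $n$ is never opened.
Position $n$ can be opened only at step $n/2$, so $\mu$ is computable. Odd positions are never
opened, so $\mu$ is atomless.

Define a total computable map $(\theta,\beta)\mapsto(\xi,\chi)$. Put
$\xi_n=\max(\theta_n,\beta_n)$. Let $\chi_s$ be the two-bit word $\theta_n\beta_n$ if step $s$
activates $n$, and $00$ if step $s$ activates nothing.

Under $\nu\times\mu$ the bits of $\xi$ are independent. Their probabilities are those of $\mu$,
except that at activated positions $\delta_k$ is replaced by
$\delta'_k=\delta_k+p_k(1-\delta_k)$. We have
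$$
\sum_km_k\frac{(\delta'_k-\delta_k)^2}{\delta_k(1-\delta_k)}
\le\sum_k\frac{m_kp_k^2}{\delta_k}=\sum_k(k+1)4^{-k}<\infty.
$$
So the likelihood ratios of initial fragments are bounded in $L^2(\mu)$, and the distribution
of $\xi$ is absolutely continuous with respect to $\mu$ (a case of Kakutani's
theorem~\cite{Kak}).

Given $\xi$, the words $\chi_s$ are independent. We have $\chi_s=00$ unless at step $s$ some
attempt $k$ activates a position $n$ with $\xi_n=1$. In that case the values $01,10,11$ have
probabilities proportional to $(1-p_k)\delta_k$, $p_k(1-\delta_k)$, $p_k\delta_k$. Let $\sigma$
be the measure under which $\xi$ has distribution $\mu$ and $\chi$ has this conditional
distribution. It is computable, and the distribution of $(\xi,\chi)$ under $\nu\times\mu$ is
absolutely continuous with respect to it. Hence some effectively closed set $K$ of
$\sigma$-random pairs contains $(\xi,\chi)$ with probability greater than $7/8$.

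Let $\Pi$ consist of those $\theta$ for which $\mu\{\beta:(\xi,\chi)\in K\}\ge1/2$ and which have
a one among the positions activated by each complete attempt. Both conditions are effectively
closed. The first fails with $\nu$-probability at most $1/4$, by Markov's inequality. The second
fails with probability at most $\sum_k(1-p_k)^{m_k}\le\sum_ke^{-k-1}<1/4$. So $\Pi$ meets $E$.

Let $\theta\in\Pi\cap E$. Each attempt leaves at most one position open forever, and
$\sum_k\delta_k<\infty$. Hence, for $\mu$-almost every $\beta$, only finitely many such
positions have $\xi_n=1$. Apart from these finitely many positions, $\theta_n\beta_n$ is computed
from $(\xi,\chi)$ as follows. If $\xi_n=0$, it is $00$. If $\xi_n=1$ and $n$ is never opened, it
is $01$. Otherwise wait for the step $s$ at which $n$ is closed; the word is $\chi_s$ if $n$ is
activated, and $01$ if not.

Thus $(\xi,\chi)\equiv_T\theta\oplus\beta$ for $\mu$-almost every $\beta$, and
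$\mu\{\beta:\theta\oplus\beta\in\T\}\ge1/2$. By (F1) the same inequality holds for $L$.
By Kolmogorov's zero-one law this $L$-measure is $1$. $\triangle$

\medskip
It remains to choose $\theta$. We define effectively closed sets
$\Pi=\Pi_0\supseteq\Pi_1\supseteq\dots$, each meeting $E$. Let $F,G$ be the $i$th pair of
operations. If they recover every member of $\Pi_{i-1}\cap E$, put $\Pi_i=\Pi_{i-1}$.
Otherwise there is an $n$ such that they never recover $n$ bits of some member of
$\Pi_{i-1}\cap E$. In this case let $\Pi_i$ consist of all members of $\Pi_{i-1}$ of which they
never recover $n$ bits. By compactness there is a $\theta\in E\cap\bigcap_i\Pi_i$.

Suppose that $\theta\in\T$. Then some pair $F,G$, say the $i$th, recovers $\theta$, and
$F(\theta)$ is random or empty. Since $\theta\in\Pi_i$, the first alternative held at stage $i$,
so this pair recovers all of $\Pi_i\cap E$. The task $(\Pi_i,F,G)$ occurs infinitely often in the
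list. By Lemmas~\ref{lem-task} and~\ref{lem-hide}, for infinitely many $k$ there is an $r$ with
$\Gamma_{F_r(\theta)}\subseteq H_k$. Since $L(H_k)\le2^{-k}$, the sequence $F(\theta)$ is not
empty, and by Solovay's criterion it is not random. Hence $\theta\notin\T$.

By Lemma~\ref{lem-hide}, $\theta\oplus\beta\in\T$ for almost every $\beta$. As $\theta$ is
noncomputable, these joins have random degree. Also $0<\theta<1$, so $B_\theta$ is atomless, and
Lemma~\ref{lem-split} gives $B_\theta(\T)=1$. Theorem~\ref{th-ex} is proved. $\triangle$

\end{document}
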